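# Tractability of Shapley Value Computation Is Decidable for Datalog, with Applications to Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known dichotomies separate the queries whose Shapley values, or whose probabilities on tuple-independent databases, can be computed in polynomial time from those for which these tasks are #P-hard. For recursive queries, existing procedures for telling the two cases apart first test first-order rewritability, which is undecidable for Datalog. We show that this test can be avoided. Assuming FP ≠ #P, we prove three results, each for both tasks. First, tractability of Boolean Datalog queries is decidable, and is Tower-complete. Second, tractability is decidable for every class of ontology-mediated queries that has decidable evaluation and is based on equality-free disjunctive existential rules and unions of conjunctive queries. Third, for the description logic $\mathcal{ELHI}_\bot$ the problem is ExpTime-complete. In the last two results, the data may use all relation symbols. The first result answers a question of Amarilli and Ceylan, and the third answers one of Bienvenu, Figueira and Lafourcade. All three rest on an effective finiteness theorem: for a fixed schema and set of constants, only finitely many homomorphism-closed queries are tractable.

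**Keywords:** Shapley value computation, ontology-mediated query answering, probabilistic query evaluation, Datalog, existential rules, complexity analysis

## 1. Introduction

The Shapley value [Sha53] divides the outcome of a cooperative game among its players. Livshits et al. [LBKS21] applied it to databases, with facts as players and the truth value of a Boolean query as the outcome. The resulting *drastic Shapley value* measures the contribution of each fact to an answer. Bienvenu, Figueira and Lafourcade [BFL24a] studied it for ontology-mediated queries (OMQs). Its computation is closely tied to query evaluation on probabilistic databases [DFKM22, BFL24b].

Both tasks are often #P-hard in data complexity, so research has focused on classifying individual queries. Dalvi and Suciu [DS12] proved that probabilistic evaluation is in FP for the *safe* unions of conjunctive queries (UCQs), and #P-hard for all other UCQs. Jung and Lutz [JL12] took up the question for OMQs. Amarilli and Ceylan [AC22] proved hardness for every homomorphism-closed query over a binary schema that is not equivalent to a UCQ. For Shapley values, dichotomies have been published for self-join-free conjunctive queries [LBKS21], for connected constant-free homomorphism-closed queries over binary schemas [BFL24b], and for the corresponding OMQs in the description logic $\mathcal{ELHI}_\bot$ [BFL24a].

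To use such a dichotomy, one must determine on which side a given query lies. We call this the *recognition problem*. The established method first decides whether the query can be rewritten into a UCQ, and then tests the rewriting for safety. For $\mathcal{ELHI}_\bot$ and conjunctive queries, the first step uses a 2ExpTime procedure [BHLW16], and the exact complexity of recognition is left open in [BFL24a, §7]. For Datalog, the first step is the undecidable boundedness problem [GMSV93]. Amarilli and Ceylan therefore saw "little hope" for their dichotomy to be decidable over Datalog, and left the question open [AC22, §4].

In this paper we settle both questions, under the assumption FP ≠ #P that makes the two sides distinct. We prove that recognition is decidable for Boolean Datalog queries of any arity (Theorem 12). It is Tower-complete (Theorem 16), and so not elementary, although it is elementary for each fixed arity of the data schema. We also consider OMQs built from UCQs and equality-free disjunctive existential rules, where, as in [BFL24a], the data may use all symbols. For these, recognition is decidable whenever evaluation is (Theorem 14). For $\mathcal{ELHI}_\bot$ it is ExpTime-complete, even for disconnected UCQs with constants (Theorem 19). It thus has the same complexity as subsumption.

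The reason is that tractable queries are very scarce. Each of them is equivalent to a UCQ whose size is bounded in terms of the schema and the constants alone (Theorem 6). There is therefore a single candidate rewriting to check. If the check fails, the query is hard, and we need not find out whether it has some larger rewriting. To obtain this bound in general, we extend the dichotomies above to arbitrary arity, constants and disconnected queries.

The proof uses the hardness theorems of [DS12, KS21, AC22] as black boxes. Its main operation generalises the edge dissociation of [AC22] from two elements to two sets of elements. In arity two, a size bound of our kind is implicit in the proof of [AC22, Theorem 6.6]. Our non-elementary lower bound uses nested counters in the manner of Stockmeyer [Sto74].

Section 2 fixes notation, and Section 3 presents the computational tasks and basic reductions. Section 4 proves the finiteness theorem, from which Section 5 derives the decision procedures. Section 6 gives the lower bound for Datalog, Section 7 treats $\mathcal{ELHI}_\bot$, and Section 8 discusses remaining questions.

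## 2. Preliminaries

### 2.1 Databases

A *schema* $\sigma$ is a finite set of relation symbols, and $k\ge1$ denotes a bound on their arities. A *database* is a finite set of facts over $\sigma$, whose arguments come from a countably infinite set of *elements*. We fix a finite set $C$ of elements, called *constants*. The other elements are *free*, and a fact without free elements is *ground*. A *$C$-homomorphism* $D\to D'$ preserves facts and fixes $C$. It is *strict* if it maps free elements to free elements.

The *components* of $D$ are the classes of the least equivalence relation that relates any two facts sharing a free element. Each ground fact is thus a component by itself. A database is *connected* if it has exactly one component. We write $D\oplus E$ for the union of $D$ and $E$ after renaming their free elements apart.

Let $\mathrm{at}(a)$ be the set of facts containing $a$. A database is *hierarchical* if, for all free $a,b$, the sets $\mathrm{at}(a)$ and $\mathrm{at}(b)$ are disjoint or comparable under inclusion. Subsets of hierarchical databases are hierarchical. A *root* is a free element that occurs in every fact. Each non-ground component of a hierarchical database has a root: take a free $a$ in it with $\mathrm{at}(a)$ maximal.

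We add "over $B$" when these notions are taken with another finite set $B$ in place of $C$.

### 2.2 Queries

All queries are Boolean, and we view them as 0/1 functions. A *support* of $Q$ is any database satisfying $Q$. We write $Q\subseteq Q'$ if every support of $Q$ is one of $Q'$. A query is *$C$-hom-closed* if $D\models Q$ and $D\to D'$ imply $D'\models Q$.

We identify a conjunctive query (CQ) with a database $H$ whose free elements are its variables, so that $D\models H$ iff $H\to D$. A UCQ is a finite union of CQs. The empty CQ and the empty union are allowed. A UCQ is *reduced* if no disjunct maps homomorphically to another disjunct or to a proper subset of itself. Every UCQ has an equivalent reduced form, unique up to renaming, whose disjuncts are retracts of original disjuncts.

### 2.3 Datalog and Ontology-Mediated Queries

A *Datalog query* is given by a finite set of function-free Horn rules with a nullary goal. Constants are allowed, while negation and inequality are not. Its schema consists of the extensional symbols only.

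A *disjunctive existential rule*, or simply *rule*, is a sentence
$$\forall\bar x\,\Big(\beta(\bar x)\to\bigvee_{i=1}^m\exists\bar z_i\,\eta_i(\bar x,\bar z_i)\Big),$$
where $\beta$ and the $\eta_i$ are conjunctions of relational atoms. Equality is not allowed. The case $m=0$ expresses $\bot$, and variables of $\bar x$ need not occur in $\beta$.

An *OMQ* is a pair $Q=(\mathcal T,q)$ of a finite set of rules and a UCQ. Its schema $\sigma$ and constants $C$ are all those occurring in $\mathcal T$ or $q$. We set $D\models Q$ iff $D\cup\mathcal T$ entails $q$ in first-order logic, reading elements as constant symbols. Datalog queries and OMQs are $C$-hom-closed.

In $\mathcal{ELHI}_\bot$, a *role* $R$ is a binary symbol $r$ or its inverse $r^-$. Concepts are built from unary symbols, $\top$ and $\bot$ using $\sqcap$ and $\exists R$. A TBox is a finite set of concept inclusions and role inclusions. Each inclusion can be read as a rule with $m\le1$, without new symbols. In an OMQ from $(\mathcal{ELHI}_\bot,\mathsf{UCQ})$, all symbols are unary or binary. Evaluating such OMQs is in ExpTime in combined complexity [EGOŠ08, BO15]. The fragment $\mathcal{ELI}$ omits $\bot$ and role inclusions.

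### 2.4 Complexity

Reductions between numerical problems are polynomial-time Turing reductions. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class Tower contains the problems decidable in time $\exp_{f(n)}(1)$ for some elementary function $f$. Completeness for Tower is under elementary reductions [Sch16].

## 3. Shapley Values and Probabilities: Definitions & Basic Results

### 3.1 The Computational Tasks

Let $D=D_{\mathsf n}\uplus D_{\mathsf x}$ be partitioned into *endogenous* and *exogenous* facts. For $\alpha\in D_{\mathsf n}$, put $\Delta_\alpha(S)=Q(D_{\mathsf x}\cup S\cup\{\alpha\})-Q(D_{\mathsf x}\cup S)$. The *drastic Shapley value* of $\alpha$ is
$$\mathrm{Sh}(\alpha)=\sum_{S\subseteq D_{\mathsf n}\setminus\{\alpha\}}\frac{|S|!\,(|D_{\mathsf n}|-|S|-1)!}{|D_{\mathsf n}|!}\,\Delta_\alpha(S)=\int_0^1\mathbf E[\Delta_\alpha(S_p)]\,dp.\tag{1}$$
Here $S_p$ contains each fact of $D_{\mathsf n}\setminus\{\alpha\}$ independently with probability $p$. The integral form is due to Owen [Owe72]. The problem $\mathsf{SVC}_Q$ is to compute $\mathrm{Sh}(\alpha)$ from $D$ and $\alpha$.

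In $\mathsf{PQE}_Q$, the facts of the input are present independently with given rational probabilities, and we ask for the probability of $Q$. The restriction to probabilities $\frac12$ and $1$ is denoted $\mathsf{PQE}_Q(\frac12;1)$.

We call $Q$ *tractable* if $\mathsf{PQE}_Q\in\mathsf{FP}$, and *hard* if $\mathsf{PQE}_Q(\frac12;1)$ is #P-hard. The *recognition problem* for a class of queries asks whether a given member is tractable. If FP ≠ #P, Theorem 6 will show that for $C$-hom-closed queries this is the same as asking whether $\mathsf{SVC}_Q\in\mathsf{FP}$.

### 3.2 Known Results

**Theorem 1** ([DS12], [KS21, Theorem 2.2]). *There is a decidable class of UCQs, called safe, such that safe UCQs are tractable and all other UCQs are hard.*

The safety test of [DS12] normalises the query, and then alternates Möbius inversion with the elimination of a separator variable. Each step takes elementary time, and each elimination lowers the arity. The test therefore runs in time $\exp_{O(k)}(|q|)$, which is all we need.

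**Theorem 2** ([AC22, Theorem 4.3 and §8]). *An $\emptyset$-hom-closed query over unary and binary symbols is hard unless it is equivalent to a UCQ.*

We also need one explicit case of Theorem 1, with $C=\emptyset$. A *bipartite schema* has left unary, right unary and binary symbols. The first position of a binary symbol counts as left, and the second as right. A database or CQ is *bipartite* if no element occurs in both a left and a right position.

The *clusters* of a UCQ are the classes of its disjuncts under the transitive closure of sharing a symbol. A cluster is *one-sided* if all its members have a left root, or all have a right root.

**Theorem 3** ([DS12], [KS21, Theorem 2.2]). *Let $d$ be a reduced union of connected bipartite CQs. If some cluster of $d$ is not one-sided, then $d$ is hard, even on bipartite databases.*

In the terminology of [DS12], such a cluster is ranked, is symbol-connected and has no separator, so it is unsafe. Bipartite inputs suffice because splitting each element into a left and a right copy does not affect bipartite CQs.

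### 3.3 Two Reductions

The first reduction uses interpolation, as in [LBKS21, BFL24b].

**Lemma 4.** *If $Q$ is $C$-hom-closed, then $\mathsf{PQE}_Q(\frac12;1)$ reduces to $\mathsf{SVC}_Q$, which reduces to $\mathsf{PQE}_Q$.*

*Proof.* The second reduction is [DFKM22, Proposition 3.1]. For the first, view the facts of probability $\frac12$ in the input $D$ as endogenous and the others as exogenous. There are constantly many ground facts, so by conditioning on them we may assume that those in $D$ are exogenous. If $D\not\models Q$, the answer is 0.

Otherwise, let $\{\mu_1,\dots,\mu_m\}$ be a copy of the non-ground part of $D$ on fresh free elements, and put $M_j=\{\mu_1,\dots,\mu_j\}$. Let $F_j(p)$ be the probability of $Q$ when $M_j\cup D_{\mathsf x}$ is present and each fact of $D_{\mathsf n}$ has probability $p$. Then $F_m=1$, and we want $F_0(\frac12)$.

Add $i\ge1$ copies of $M_j$ to $D$ using $\oplus$. Make the copies of $\mu_j$ endogenous and the other new facts exogenous. The added part is homomorphically equivalent to $M_j$ when some copy of $\mu_j$ is present, and to $M_{j-1}$ otherwise. By (1), each copy of $\mu_j$ has Shapley value
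$$\int_0^1(1-p)^{i-1}\big(F_j(p)-F_{j-1}(p)\big)\,dp .$$
Write $F_j-F_{j-1}$ in the basis $(1-p)^l$, for $0\le l\le|D_{\mathsf n}|$. Taking $i=1,\dots,|D_{\mathsf n}|+1$ gives a linear system for its coefficients, with the invertible Hilbert matrix $(1/(i+l))$. We thus obtain every $F_j-F_{j-1}$, and hence $F_0$. ∎

The second reduction is a semantic form of the Möbius inversion step of [DS12]. A *clause* is a finite set $d$ of connected databases. It holds in $D$ if some member has a strict homomorphism to $D$. Put $\chi_d(D)=1$ if $d$ fails in $D$, and $\chi_d(D)=0$ otherwise. An *expansion* of $Q$ is an identity
$$1-Q(D)=\sum_d c_d\,\chi_d(D)\qquad\text{for all }D,$$
with finitely many pairwise inequivalent clauses and non-zero integers $c_d$.

**Lemma 5.** *If all clauses in an expansion of $Q$ are tractable, so is $Q$. If one of them is hard, so is $Q$.*

*Proof.* The first statement follows by taking expectations. For the second, note that $\chi_d(\emptyset)=1$ and $\chi_d(D\oplus E)=\chi_d(D)\chi_d(E)$. The $\chi_d$ are thus distinct characters of a monoid, and are linearly independent by Dedekind's lemma. Fix databases $E_i$ such that the matrix $(\chi_d(E_i))_{i,d}$ is square and invertible. For a probabilistic database $D$, and with probability 1 on the facts of $E_i$,
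$$\Pr[D\oplus E_i\not\models Q]=\sum_d c_d\,\chi_d(E_i)\Pr[D\not\models d].$$
Solving this system yields each $\Pr[D\not\models d]$. ∎

## 4. Finitely Many Tractable Queries

Lemma 11 below defines a computable number $N(\sigma,C)\le\exp_{O(k)}(|\sigma|+|C|)$. For a $C$-hom-closed query $Q$, let $Q^{\mathsf h}$ be the UCQ whose disjuncts are the hierarchical supports of $Q$ with at most $N(\sigma,C)$ facts, up to renaming. Clearly $Q^{\mathsf h}\subseteq Q$.

**Theorem 6.** *Let $Q$ be a $C$-hom-closed query over $\sigma$. If $Q\subseteq Q^{\mathsf h}$ and $Q^{\mathsf h}$ is safe, then $\mathsf{SVC}_Q$ and $\mathsf{PQE}_Q$ are in FP. Otherwise $Q$ is hard, and both problems are #P-hard. In particular, if FP ≠ #P, only finitely many $C$-hom-closed queries over $\sigma$ are tractable, up to equivalence.*

A tractable query may have minimal supports that are not hierarchical. For instance, $\exists xyz\,(A(x)\wedge r(x,y)\wedge B(z))$ has the minimal support $\{A(a),r(a,b),B(b)\}$. We must therefore unfold supports before shrinking them.

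### 4.1 The Bipartite Setting

Fix a bipartite schema. Let $I_0$ carry all left symbols on $a$, all right symbols on $b$, and all binary symbols on $(a,b)$. Let $I_1$ carry the same unary facts, and all binary symbols on both $(a,b')$ and $(a',b)$, where $a',b'$ are fresh.

**Lemma 7.** *If a union $q$ of bipartite CQs is not hard, then $q(I_0)=q(I_1)$.*

*Proof.* The function $1-q$ is an integer polynomial in the functions $\chi_{\{K\}}$, where $K$ ranges over the components of the disjuncts of $q$. Since $\chi_d\chi_{d'}=\chi_{d\cup d'}$, collecting terms gives an expansion of $q$. We may take its clauses to be reduced.

By Lemma 5, none of these clauses is hard. By Theorem 3, all their members therefore have a root. A bipartite CQ with a left root has no right unary atom, so it maps to both $I_0$ and $I_1$. The same holds for a right root. Hence $\chi_d(I_0)=\chi_d(I_1)$ for every clause of the expansion. ∎

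### 4.2 The General Case

Let $X,Y$ be disjoint sets of free elements of $D$, and let $F$ be the set of facts that meet both. Take fresh copies $X',Y'$ of $X,Y$. The *dissociation of $D$ along $(X,Y)$* is
$$(D\setminus F)\ \cup\ F[Y\mapsto Y']\ \cup\ F[X\mapsto X'].$$
It has a strict homomorphism to $D$.

**Lemma 8.** *If $Q$ is $C$-hom-closed and not hard, then every dissociation of a support of $Q$ is a support of $Q$.*

*Proof.* Let $D$ be a support and assume $F\ne\emptyset$. Form a bipartite schema with a symbol $P_f$ for each fact $f\in D$ that meets $X\cup Y$. This symbol is left unary if $f$ meets only $X$, right unary if it meets only $Y$, and binary if it meets both.

Given a database $I$ over this schema, take pairwise disjoint fresh copies $X_a,Y_a$ of $X,Y$ for each element $a$. Let $\mathrm{dec}(I)$ contain the facts of $D$ that avoid $X\cup Y$, together with:

- $f[X\mapsto X_a]$ for each left fact $P_f(a)\in I$;
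- $f[Y\mapsto Y_b]$ for each right fact $P_f(b)\in I$;
- $f[X\mapsto X_a,Y\mapsto Y_b]$ for each binary fact $P_f(a,b)\in I$.

Put $Q'(I)=Q(\mathrm{dec}(I))$. Distinct facts of $I$ produce distinct facts, so $\mathsf{PQE}_{Q'}(\frac12;1)$ reduces to $\mathsf{PQE}_Q(\frac12;1)$. Hence $Q'$ is not hard. A homomorphism $I\to I'$ induces a $C$-homomorphism $\mathrm{dec}(I)\to\mathrm{dec}(I')$, so $Q'$ is $\emptyset$-hom-closed. By Theorem 2, it is equivalent to a UCQ.

Splitting the elements of $I$ into left and right copies does not change $\mathrm{dec}(I)$, up to isomorphism. We may thus take the disjuncts of this UCQ to be bipartite. Now $\mathrm{dec}(I_0)$ is isomorphic to $D$, and $\mathrm{dec}(I_1)$ to its dissociation, so Lemma 7 applies. ∎

**Example 9.** Let $\mathcal T=\{\exists\mathsf{hasPart}.\mathsf{Faulty}\sqsubseteq\mathsf{Faulty}\}$ and $q=\exists x\,(\mathsf{Engine}(x)\wedge\mathsf{Faulty}(x))$. The database $\{\mathsf{Engine}(a),\mathsf{hasPart}(a,b),\mathsf{Faulty}(b)\}$ is a support of $(\mathcal T,q)$. Its dissociation along $(\{a\},\{b\})$ is not, so this OMQ is hard. △

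In higher arity, dissociating two single elements can create new non-hierarchical pairs. We avoid this by attaching each new element to an original one, and copying them together from then on.

**Lemma 10.** *Let $Q$ be $C$-hom-closed and not hard. For every finite $B\supseteq C$ and every support $D$, there is a support that is hierarchical over $B$ and has a strict $B$-homomorphism to $D$.*

*Proof.* The *width* of a database over $B$ is the largest number of elements outside $B$ in one fact. We use induction on the width $w$ of $D$, for all $B$ at once. If $w=0$, take $D$ itself.

Otherwise, let $\Lambda$ be the set of elements of $D$ outside $B$. We maintain a support $D^*$ of width at most $w$, with a strict $B$-homomorphism to $D$. We also maintain a partition of its elements outside $B$ into blocks $X_u\ni u$, for $u\in\Lambda$, such that
$$\text{every fact that meets }X_u\text{ contains }u.\tag{2}$$
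Initially, $D^*=D$ and $X_u=\{u\}$.

Suppose that distinct $u,v\in\Lambda$ occur in a common fact. Dissociate $D^*$ along $(X_u,X_v)$, which gives a support by Lemma 8. The facts being replaced are exactly those containing both $u$ and $v$. Add the fresh copies of elements of $X_v$ to the block of $u$, and the fresh copies of elements of $X_u$ to the block of $v$.

The former copies occur only together with $u$, and the latter only together with $v$, so (2) is preserved. The width does not grow. Moreover, $u$ and $v$ no longer share a fact, and no new pair from $\Lambda$ does.

After at most $|\Lambda|^2$ steps, every fact with an element outside $B$ contains exactly one element of $\Lambda$. Then $D^*$ has width at most $w-1$ over $B\cup\Lambda$. By induction, there is a support $H$ that is hierarchical over $B\cup\Lambda$, with a strict $(B\cup\Lambda)$-homomorphism $h$ to $D^*$.

We check that $H$ is hierarchical over $B$. No two elements of $\Lambda$ share a fact of $H$, since $h$ fixes them. Let $a\notin B\cup\Lambda$ be an element of $H$, with $h(a)\in X_u$. By strictness, only $u$ is mapped to $u$. So (2) gives $\mathrm{at}(a)\subseteq\mathrm{at}(u)$ in $H$, and $\mathrm{at}(a)$ is disjoint from $\mathrm{at}(v)$ for all other $v\in\Lambda$. The remaining pairs are covered by the choice of $H$. Finally, the composition $H\to D^*\to D$ is strict over $B$. ∎

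The last step is the usual argument that there are finitely many cores of bounded tree-depth [NO06].

**Lemma 11.** *There is a computable $N(\sigma,C)\le\exp_{O(k)}(|\sigma|+|C|)$ such that every hierarchical database has a $C$-homomorphism to a subset of itself with at most $N(\sigma,C)$ facts.*

*Proof.* Define $N(\sigma,C)=n_k$, where
$$n_0=|\sigma|(|C|+k)^k,\qquad n_{w+1}=n_0+n_w\big(1+|\sigma|(|C|+k+kn_w)^k\big)^{n_w}.$$
We prove the bound $n_w$, with a $B$-homomorphism, for databases that are hierarchical and of width at most $w$ over a set $B$ with $|B|\le|C|+k-w$. There are at most $n_0$ ground facts over $B$, which settles $w=0$.

For width $w+1$, each non-ground component has a root $u$, and has width at most $w$ over $B\cup\{u\}$. By induction, we can shrink it to at most $n_w$ facts. Among the resulting pieces, keep one of each isomorphism type over $B$. At most $n_{w+1}$ facts remain. ∎

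*Proof of Theorem 6.* If $Q$ is not hard, Lemmas 10 and 11 give $Q\subseteq Q^{\mathsf h}$. Then $Q\equiv Q^{\mathsf h}$, and $Q^{\mathsf h}$ is safe by Theorem 1. Conversely, if $Q\subseteq Q^{\mathsf h}$ and $Q^{\mathsf h}$ is safe, then $Q$ is tractable. Lemma 4 transfers both cases to $\mathsf{SVC}_Q$. Finally, there are only finitely many possibilities for $Q^{\mathsf h}$. ∎

## 5. Deciding Tractability

Theorem 6 reduces recognition to three tasks: computing $Q^{\mathsf h}$, testing $Q\subseteq Q^{\mathsf h}$, and testing $Q^{\mathsf h}$ for safety.

### 5.1 Datalog

**Theorem 12.** *Assume FP ≠ #P. Recognition for Datalog queries is decidable in time $\exp_{O(k)}(|Q|)$, where $k$ bounds the arity of the extensional symbols. For a tractable query, an equivalent safe UCQ is computed within the same time.*

*Proof.* We compute $Q^{\mathsf h}$ by evaluating $Q$ on all hierarchical databases with at most $N(\sigma,C)$ facts. Containment of a Datalog query in a UCQ is decidable in doubly exponential time [CV97]. (Constants can first be compiled into the relation symbols, at exponential cost.) It remains to run the safety test. ∎

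### 5.2 Existential Rules

When the data may use all symbols, we need no containment algorithm. It is enough to check that the candidate rewriting is invariant under single rule applications. The same feature underlies the decidability of uniform containment for Datalog [Sag88].

A *trigger* in $D$ is a rule together with an assignment of elements to $\bar x$ that maps $\beta$ into $D$. Its *results* $D_1,\dots,D_m$ are obtained by adding the respective $\eta_i$ to $D$, with fresh elements for $\bar z_i$.

**Lemma 13.** *Let $Q=(\mathcal T,q)$ be an OMQ, and let $U\subseteq Q$ be a UCQ whose disjuncts have at most $n$ facts. Then $Q\subseteq U$ iff both of the following hold:*

1. *$q\subseteq U$;*
2. *whenever $|D|\le(n+1)|\mathcal T|$ and all results of some trigger in $D$ satisfy $U$, we have $D\models U$.*

*These conditions can be checked in time $2^{\mathrm{poly}(n+|Q|)}\cdot\mathrm{poly}(|U|)$.*

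*Proof.* Given a trigger in $D$, every model of $D\cup\mathcal T$ becomes a model of one of its results once the fresh elements are suitably interpreted. So if all results satisfy $Q$, then $D$ does. Also $q\subseteq Q$. Both conditions therefore hold if $Q\equiv U$.

Conversely, assume both conditions. The second one extends to databases of any size: keep only the image of the body and, for each result, the at most $n$ facts of $D$ used by a match of $U$.

Let $D\not\models U$. List all pairs of a rule and an assignment, each infinitely often. Whenever the current pair is a trigger, replace the current database by a result that does not satisfy $U$. Such a result exists by the second condition. The union of these databases, on the set of all elements, is a model of $D\cup\mathcal T$. It does not satisfy $U$, so it does not satisfy $q$. Thus $D\not\models Q$.

The time bound follows by exhaustive search up to renaming. ∎

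**Theorem 14.** *Assume FP ≠ #P. Let $\mathcal Q$ be a class of OMQs based on equality-free disjunctive existential rules, with all symbols allowed in the data. If it is decidable whether $D\models Q$, given $D$ and $Q\in\mathcal Q$, then recognition is decidable for $\mathcal Q$.*

*Proof.* Compute $Q^{\mathsf h}$ with the evaluation algorithm, and apply Lemma 13 and Theorem 6. ∎

This covers, for instance, weakly acyclic rules, weakly guarded rules and disjunctive Datalog rules. The next reduction shows that the hypothesis on evaluation cannot be omitted.

**Proposition 15.** *Let $\mathcal T$ consist of constant-free rules with $m=1$, and let $A,B$ be unary symbols. With fresh symbols $A_0,r,E$, let*
$$Q=\big(\mathcal T\cup\{A_0\sqsubseteq A,\ B\sqsubseteq\exists r.E\},\ \ \exists xy\,(A_0(x)\wedge r(x,y)\wedge E(y))\big).$$
*Then $Q$ is tractable if $\mathcal T\models A\sqsubseteq B$, and hard otherwise.*

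*Proof.* Suppose $\mathcal T\models A\sqsubseteq B$. Every database with an $A_0$-fact then satisfies $Q$. For any other database, a countermodel is the one-element structure in which $A_0$ is empty and all other relations are full. Hence $Q\equiv\exists x\,A_0(x)$.

Otherwise, take a model of $\mathcal T$ with an element $a$ that is in $A$ but not in $B$. As $\mathcal T$ has no equality, we may duplicate elements and assume that there are three further elements $a',b,b'$. Interpret $A_0$ as $\{a\}$, $E$ as $\{b\}$, and $r$ as $\{(a,b')\}\cup\{(e,b):e\ne a\}$. This model shows that $\{A_0(a),r(a,b'),r(a',b),E(b)\}$ is not a support. It is a dissociation of the support $\{A_0(a),r(a,b),E(b)\}$, so $Q$ is hard by Lemma 8. ∎

Entailment is undecidable for arbitrary rules with $m=1$ [BV81]. It reduces to the form $A\sqsubseteq B$: one rule creates the database from $A(x)$, and another derives $B(x)$ from $A(x)$ and the query. So, if FP ≠ #P, recognition is undecidable for arbitrary rules.

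## 6. A Non-Elementary Lower Bound for Datalog

**Theorem 16.** *Assume FP ≠ #P. Recognition for Datalog queries is Tower-complete. For each fixed $\ell\ge1$, it is $\ell$-ExpTime-hard when the extensional symbols have arity at most $\ell+1$.*

The upper bound is Theorem 12. For the lower bounds, we are given a deterministic Turing machine $M$ and numbers $n,\ell\ge1$ in unary. Put $t_j=\exp_j(n)$. Deciding whether $M$ halts on the empty input in fewer than $t_\ell$ steps is Tower-hard, and is $\ell$-ExpTime-hard for fixed $\ell$. In polynomial time, we build a query that is hard if $M$ does so, and tractable otherwise. This suffices, as these classes are closed under complement.

### 6.1 Encoding Large Numbers

For $0\le j\le\ell$, a *node of level $j$* is a tuple of $\ell-j+1$ elements. The *children* of a node $u$ of positive level are the tuples $ux$, where $x$ is an element. The schema has symbols $L_0,\dots,L_{n-1}$ on nodes of level 0. For each $j<\ell$, it also has *bit labels* $Z_j^0,Z_j^1$ on nodes of level $j$.

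Each node of level $j$ has a set of *values* in $\{0,\dots,t_j-1\}$, defined as follows.

- A node $u$ of level 0 has value $i$ if $L_i(u)$ holds.
- A node $u$ of level $j+1$ has value $m$ if, for every $i<t_j$, it has a child $v$ with value $i$ such that $Z_j^b(v)$ holds, where $b$ is bit $i$ of $m$.

A *conflict at level 0* is a node of that level with two values. A *conflict at level $j+1$* is a node with children $v,v'$, possibly equal, that share a value and satisfy $Z_j^0(v)$ and $Z_j^1(v')$. A node with two values is always a conflict. Let $\mathrm{Err}$ be the query asking whether there is a conflict.

**Claim 17.** *For fixed $n$ and $\ell$, the query $\mathrm{Err}$ is tractable.*

*Proof.* Only nodes that are prefixes of input tuples matter. Let the *state* of a node $u$ record its values, its bit labels, and whether there is a conflict at or below $u$. The number of states is constant. The state of $u$ depends only on facts whose tuple starts with $u$, so distinct nodes of the same level have independent states.

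The state of $u$ is determined by the facts on $u$ and the set of states of its children. The distribution of that set can be computed by processing the children one at a time. We thus compute all distributions bottom-up, and finally combine the independent nodes of level $\ell$. ∎

**Claim 18.** *In polynomial time, one can construct a Datalog program that defines $\mathrm{Err}$ on all databases. On databases without conflicts, it also defines the relations $\mathsf{Eq}_j$, $\mathsf{Succ}_j$, $\mathsf{Zero}_j$ and $\mathsf{Max}_j$ for every level $j$. These hold of nodes that have values, and express that the values are equal, consecutive, $0$ and $t_j-1$, respectively.*

*Proof.* At level 0, the four relations are defined directly from the $L_i$. For example, we use the rules $\mathsf{Succ}_0(u,v)\leftarrow L_i(u),L_{i+1}(v)$.

At level $j+1$, equality and successor are recognised by fixed finite automata that read pairs of bits, least significant first. For each automaton, with initial state $s_0$, we use the following rules and a separate set of predicates $\mathsf{Run}_s$:
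$$\begin{aligned}
\mathsf{Bit}_j^b(u,w)&\leftarrow Z_j^b(ux),\ \mathsf{Eq}_j(ux,w)\\
\mathsf{Run}_{s}(u,v,w)&\leftarrow\mathsf{Zero}_j(w),\ \mathsf{Bit}_j^a(u,w),\ \mathsf{Bit}_j^b(v,w)&&\text{if }s_0\xrightarrow{(a,b)}s\\
\mathsf{Run}_{s'}(u,v,w')&\leftarrow\mathsf{Run}_s(u,v,w),\ \mathsf{Succ}_j(w,w'),\ \mathsf{Bit}_j^a(u,w'),\ \mathsf{Bit}_j^b(v,w')&&\text{if }s\xrightarrow{(a,b)}s'\\
\mathsf{Rel}(u,v)&\leftarrow\mathsf{Run}_s(u,v,w),\ \mathsf{Max}_j(w)&&\text{if }s\text{ accepts.}
\end{aligned}$$
Here $\mathsf{Rel}$ is the relation being defined. We obtain $\mathsf{Zero}_{j+1}(u)$ and $\mathsf{Max}_{j+1}(u)$ as $\mathsf{Rel}(u,u)$, for automata accepting $(0,0)^*$ and $(1,1)^*$.

We show by induction that the relations of a level are correct if there is no conflict at that level or below. In the step to level $j+1$, nodes of level $j$ have at most one value. A derivation of $\mathsf{Rel}(u,v)$ therefore passes through nodes $w$ with values $0,1,\dots,t_j-1$, in this order. The bits read on the way spell values of $u$ and $v$ that the automaton accepts. Conversely, given such values, the children of $u$ supply the nodes $w$ of a derivation.

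Finally, add the rules $\mathrm{Err}\leftarrow L_i(u),L_{i'}(u)$ for $i\ne i'$, and
$$\mathrm{Err}\leftarrow\mathsf{Eq}_j(ux,uy),\ Z_j^0(ux),\ Z_j^1(uy)\qquad\text{for }j<\ell.$$
If there is no conflict, all relations are correct and none of these rules fires. Otherwise, the relations are correct below the lowest level with a conflict, so the rule for that level fires. ∎

### 6.2 The Reduction

*Proof of Theorem 16.* We simulate $M$ in the standard way, with nodes of level $\ell$ serving as times and tape positions. Assume that the head starts at position 0 and never moves left of it. A *cell content* is a tape symbol, possibly paired with a state. Let $\delta(a,b,c)$ be the next content of a cell with content $b$ and neighbours $a,c$. Omitting the level $\ell$, we add the rules
$$\begin{aligned}
\mathsf{Cell}_{\mathrm{start}}(x,y)&\leftarrow\mathsf{Zero}(x),\mathsf{Zero}(y)\\
\mathsf{Cell}_{\mathrm{blank}}(x,y')&\leftarrow\mathsf{Zero}(x),\mathsf{Succ}(y,y')\\
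\mathsf{Cell}_{\delta(a,b,c)}(x',y)&\leftarrow\mathsf{Succ}(x,x'),\mathsf{Succ}(y^-,y),\mathsf{Succ}(y,y^+),\mathsf{Cell}_a(x,y^-),\mathsf{Cell}_b(x,y),\mathsf{Cell}_c(x,y^+).
\end{aligned}$$
Variants of the last rule handle $\mathsf{Zero}(y)$ and $\mathsf{Max}(y)$, treating the missing neighbour as blank. We derive $\mathsf{Halt}$ from any cell that carries the halting state. With fresh extensional symbols $A,r,B$, the query $Q$ is given by
$$\mathsf{Goal}\leftarrow\mathrm{Err},\qquad\mathsf{Goal}\leftarrow\mathsf{Halt},\ A(x),\ r(x,y),\ B(y).$$

Consider a database without conflicts. By induction on derivations, if $\mathsf{Cell}_c(x,y)$ is derived, then $c$ is the true content at the time and position given by the values of $x$ and $y$. So if $M$ does not halt in fewer than $t_\ell$ steps, then $\mathsf{Halt}$ implies $\mathrm{Err}$. In that case $Q\equiv\mathrm{Err}$, which is tractable by Claim 17.

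Suppose instead that $M$ halts in fewer than $t_\ell$ steps. Let $D$ have one node of level $\ell$ for each value, where each node of positive level has exactly one child per bit position, carrying the correct bit. Then $D$ has no conflict and derives $\mathsf{Halt}$. For fresh $a,b$, the database $D\cup\{A(a),r(a,b),B(b)\}$ is a support. Its dissociation along $(\{a\},\{b\})$ is not, so $Q$ is hard by Lemma 8. ∎

## 7. The Exact Complexity for OMQs in $\mathcal{ELHI}_\bot$

**Theorem 19.** *Assume FP ≠ #P. Recognition for $(\mathcal{ELHI}_\bot,\mathsf{UCQ})$, with all symbols allowed in the data, is ExpTime-complete. The upper bound allows constants and disconnected queries. The lower bound holds for $\mathcal{ELI}$ and one fixed connected constant-free CQ.*

The lower bound follows from Proposition 15, since subsumption in $\mathcal{ELI}$ is ExpTime-hard [BBL08]. For the upper bound, fix $Q=(\mathcal T,q)$. We first replace $N(\sigma,C)$ by a polynomial. We then compute an expansion of $Q$ of exponential size, and test each of its clauses.

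### 7.1 Small Supports

Replace $\bot$ by a fresh symbol $A_\bot$ as in [BFL24a, §2], and normalise the TBox using fresh unary symbols. In polynomial time, this gives a TBox $\mathcal T^\circ$ whose axioms have the forms
$$A\sqcap A'\sqsubseteq A'',\qquad A\sqsubseteq\exists R.A',\qquad\exists R.A\sqsubseteq A',\qquad R\sqsubseteq S,$$
where $A,A',A''$ are unary symbols or $\top$. Put $q^\circ=q\vee\exists x\,A_\bot(x)$. A $\sigma$-database $D$ satisfies $Q$ iff $D\cup\mathcal T^\circ\models q^\circ$.

For finite $B\supseteq C$, let $\Gamma_B$ be the set of all facts on $B$ over the extended schema. A set $\tau\subseteq\Gamma_B$ is *closed for* a database $K$ if $K\cup\tau\cup\mathcal T^\circ$ entails no fact of $\Gamma_B\setminus\tau$. Recall that $K\cup\tau\cup\mathcal T^\circ$ has a *universal model*, which maps homomorphically into every model, respecting named elements [BO15]. We take its domain to include $B$.

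**Claim 20.** *Let $K_0,\dots,K_s$ pairwise share only elements of $B$, and let $\tau$ be closed for each of them. Let $I_i$ be a universal model of $K_i\cup\tau\cup\mathcal T^\circ$, chosen so that the $I_i$ are disjoint outside $B$. Then $I=\bigcup_iI_i$ is a model of $\mathcal T^\circ$, and its facts on $B$ are exactly $\tau$.*

*Proof.* By closedness, the facts of each $I_i$ on $B$ are exactly $\tau$. So an element has the same unary symbols in $I$ as in any $I_i$ containing it. Every binary fact of $I$ lies in some $I_i$. Hence all four forms of axiom are preserved. ∎

**Claim 21.** *There is a computable $N_0$, polynomial in $|Q|$, such that every hierarchical support of $Q$ contains a support with at most $N_0$ facts.*

*Proof.* We first show that, for each finite $B\supseteq C$, any support $D$ contains a support made of at most $|\Gamma_B|+|Q|$ of its components over $B$.

Let $K_1,\dots,K_s$ be these components, and let $K_0=\emptyset$. Start with $\tau=\emptyset$. While $\tau$ is not closed for some $K_i$, add a missing entailed fact to $\tau$ and mark $K_i$. This marks at most $|\Gamma_B|$ components, which together with $\mathcal T^\circ$ entail the final $\tau$.

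The model $I$ of Claim 20 contains $D$, so it has a match of $q^\circ$. For each of the at most $|Q|$ facts of this match, mark a $K_i$ such that $I_i$ contains the fact. Any model of $\mathcal T^\circ$ and the marked components satisfies $\tau$. The marked $I_i$ thus map into it by homomorphisms that agree on $B$, and so it satisfies $q^\circ$. Hence the marked components form a support.

Now apply this to a hierarchical support, with $B=C$. Polynomially many components remain. Enlarge $B$ by one root of each remaining non-ground component. As arities are at most two, each fact now has at most one element outside $B$. Each component over $B$ therefore has at most $|\sigma|(2|B|+1)$ facts. A second application gives the bound. ∎

Let $U$ be the union of the hierarchical supports with at most $N_0$ facts. We can compute $U$ in exponential time, and by Lemma 13 we can test $Q\equiv U$ in exponential time. If the test fails, $Q$ is hard by Lemma 10 and Claim 21. From now on, assume $Q\equiv U$.

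For each disjunct of $q$, choose a disjunct of $U$ that maps to it, and let $q'$ be the union of these. Since $q\subseteq q'\subseteq Q$, the OMQ $(\mathcal T,q')$ is equivalent to $Q$ on $\sigma$-databases. It has polynomial size. We may therefore also assume that all disjuncts of $q$, and hence of $q^\circ$, are hierarchical.

### 7.2 An Expansion of Exponential Size

Inclusion–exclusion over the components of $U$ could produce doubly exponentially many terms. We instead sum over chains of subsets of a set of polynomial size.

Fix a root $x$ in each non-ground component $p$ of each disjunct of $q^\circ$. Let $\Phi$ be the set of Boolean CQs consisting of:

- the facts in $\Gamma_C$;
- these components $p$;
- the components of $p[x\mapsto c]$, for each such $p$ and each $c\in C$.

The set $\Phi$ has polynomial size, and CQs of the third kind have at most one variable.

A set $t\subseteq\Phi$ *grants* a component $p$ of a disjunct if $p\in t$, or if $p$ is non-ground and, for some $c\in C$, all components of $p[x\mapsto c]$ are in $t$. It is *rejecting* if every disjunct of $q^\circ$ has a component that it does not grant. It is *stable for* $K$ if it contains every member of $\Phi$ entailed by $K\cup(t\cap\Gamma_C)\cup\mathcal T^\circ$.

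**Claim 22.** *Let $D=K_1\oplus\dots\oplus K_s$ and $K_0=\emptyset$. Let $\mathcal F$ be the family of rejecting sets that are stable for all of $K_0,\dots,K_s$. Then $D\not\models Q$ iff $\mathcal F\ne\emptyset$. If $\mathcal F$ is non-empty, it has a least element.*

*Proof.* The members of $\Phi$ entailed by $D\cup\mathcal T^\circ$ form a set that is stable for every $K_i$. If $D\not\models Q$, this set is rejecting.

Conversely, let $t\in\mathcal F$. Apply Claim 20 with $B=C$ and $\tau=t\cap\Gamma_C$, obtaining a model $I$ of $D\cup\mathcal T^\circ$. By stability, every member of $\Phi$ that holds in some $I_i$ belongs to $t$. We show that $t$ grants every component $p$ that has a match in $I$.

- If $p$ is ground, then $p\in\tau$.
- If its root is mapped outside $C$, the match lies in a single $I_i$, so $p\in t$.
- If its root is mapped to $c\in C$, consider any component of $p[x\mapsto c]$. It has at most one variable, so its match lies in $\tau\subseteq I_0$ or in a single $I_i$. It therefore belongs to $t$.

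Since $t$ is rejecting, $I\not\models q^\circ$, and so $D\not\models Q$. Finally, $\mathcal F$ is closed under intersection. ∎

**Claim 23.** *An expansion of $Q$ can be computed in exponential time. All members of its clauses are hierarchical and have at most $N_0$ facts.*

*Proof.* Let $\mathcal K$ be the set of connected hierarchical $\sigma$-databases with at most $N_0$ facts, up to renaming. Given $D$, let $D^\sharp$ be the $\oplus$-sum of those members of $\mathcal K$ that have a strict homomorphism to $D$.

We claim that $Q(D^\sharp)=Q(D)$. One direction holds because $D^\sharp\to D$. For the other, let $h$ map a disjunct of $U$ to $D$. In this disjunct, replace each variable that $h$ maps into $C$ by its image. The result is a hierarchical support that maps strictly to $D$. Its components belong to $\mathcal K$, so it maps to $D^\sharp$.

Let $\gamma$ range over the non-empty chains, under inclusion, of rejecting sets that are stable for $\emptyset$. Put
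$$d_\gamma=\{K\in\mathcal K:\text{some }t\in\gamma\text{ is not stable for }K\}.$$
Then $\chi_{d_\gamma}(D)=1$ iff $\gamma$ is contained in the family $\mathcal F$ that Claim 22 associates with $D^\sharp$.

In a finite poset with a least element, the sum of $(-1)^{|\gamma|-1}$ over all non-empty chains is 1. Indeed, adding or removing the least element pairs off all these chains but one. Claim 22 therefore gives
$$1-Q(D)=\sum_\gamma(-1)^{|\gamma|-1}\chi_{d_\gamma}(D).$$

A chain has at most $|\Phi|+1$ members, so there are exponentially many chains. Each $d_\gamma$ is computed by exponentially many entailment tests of polynomial size. Two clauses are equivalent iff every member of each satisfies the other. We can thus merge equivalent clauses and remove zero terms in exponential time. ∎

### 7.3 Testing a Clause

**Claim 24.** *Each clause $d$ of this expansion is tractable or hard, and we can determine which in exponential time.*

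*Proof.* Ground members of $d$ involve only facts that no other member can use, so we discard them. All remaining members have a root. We translate $d$ into the setting of Theorem 3.

View a fact with exactly one free element $a$, such as $A(a)$, $r(a,a)$ or $r(a,c)$ with $c\in C$, as a *label* of $a$. Take a bipartite schema with a left and a right symbol for each label, and a binary symbol $E_R$ for each role $R$, including inverses.

A bipartite database $J$ yields a $\sigma$-database $\pi(J)$, by reading unary facts as labels and $E_R(a,b)$ as $R(a,b)$. This is a bijection on facts. Conversely, a $\sigma$-database $D$ has a bipartite *double cover* $\widehat D$. It has a left copy $a^1$ and a right copy $a^2$ of each free element $a$, both carrying the labels of $a$. It contains $E_R(a^1,b^2)$ whenever $a\ne b$ and $R(a,b)$ holds in $D$.

Let $\widehat d$ be the reduced form of the union of all bipartite $J$ that have a root, have at most $N_0$ facts, and satisfy $\pi(J)\models d$. It is computable in exponential time. For all bipartite $J$ and all $D$,
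$$J\models\widehat d\iff\pi(J)\models d,\qquad\qquad D\models d\iff\widehat D\models\widehat d.\tag{3}$$
The first equivalence holds because the image of a member of $d$ under a strict homomorphism has a root and at most $N_0$ facts. For the second, such an image in $D$ lifts to $\widehat D$ with its root on the left. In the other direction, $\pi(\widehat D)$ maps strictly to $D$.

If some cluster of $\widehat d$ is not one-sided, then $d$ is hard by Theorem 3 and (3). Assume that all clusters are one-sided. We show that $d$ is tractable.

*Mirroring* exchanges left and right, turning $E_R(a,b)$ into $E_{R^-}(b,a)$. It preserves $\widehat d$ and permutes its clusters. Since $\widehat D$ is isomorphic to its mirror image, it satisfies a cluster iff it satisfies the mirror cluster. From each pair of distinct mirror clusters, keep only one, chosen so that all its members have left roots. Also keep each cluster that is its own mirror image. The members of such a cluster have both a left and a right root, so each consists of binary atoms on a single pair of variables.

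By (3), $D\models d$ iff one of the following events occurs:

- for a kept cluster of the first kind and an element $a$, there is a match in $\widehat D$ rooted at $a^1$;
- for a cluster of the second kind and a pair $\{a,b\}$, there is a match on $(a^1,b^2)$ or $(b^1,a^2)$.

Each non-ground fact of $D$ has two lifts to $\widehat D$, whose symbols are mirror images. If these symbols lie in distinct clusters, only one of the two clusters is kept, and the fact affects at most one event of the first kind. If they lie in the same cluster, the fact affects only one event of the second kind. If they lie in no cluster, it affects no event. The events are therefore independent.

An event of the second kind depends on constantly many facts. An event of the first kind is determined by the labels of $a$ and by which sets $\{R:R(a,b)\}$ are realised by free elements $b\ne a$. There are constantly many possibilities, and their distribution can be computed by processing the elements $b$ one at a time. Hence $\mathsf{PQE}_d\in\mathsf{FP}$. ∎

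*Proof of Theorem 19.* Only the upper bound remains. Compute $U$, and report that $Q$ is hard if $Q\not\equiv U$. Otherwise, compute the expansion of Claim 23 and test its clauses using Claim 24. By Lemma 5, $Q$ is tractable if all clauses are, and hard otherwise. Every step takes exponential time. ∎

## 8. Discussion and Future Work

Tractable homomorphism-closed queries are first-order rewritable, but recognising them does not require deciding rewritability. For Datalog, the undecidability of boundedness lies entirely on the #P-hard side of the dichotomy. For $\mathcal{ELHI}_\bot$, recognition costs no more than standard reasoning. On tractable inputs, our procedures also return a UCQ rewriting, to which existing evaluation algorithms apply.

Some questions remain. For Datalog with a fixed extensional arity, our upper and lower bounds are both towers of height linear in the arity, but the heights do not match. Theorems 14 and 19 use the fact that all symbols may occur in the data. With a restricted data schema, Theorem 6 still gives decidability whenever evaluation and containment in a UCQ are decidable, but we have not determined the resulting complexity for description logics.

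Finally, our results allow exogenous facts and inconsistent data. They do not address the variants considered in [BFL24a] where all facts are endogenous or the input is promised to be consistent. Nor do they cover functional roles under the unique names assumption, where closure under homomorphisms fails.
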